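# The Price of Forgetting: Tight Worst-Case Convergence Times for Finite Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Niyogi and Berwick ([1], NB) model a memoryless learner in a space of $N=2^n$ grammars as a Markov chain. They find that a blind random walk outperforms the Triggering Learning Algorithm in a three-parameter system, and they ask how convergence time scales with $n$. Their analysis leaves open whether some other memoryless rule could do much better. We settle this question in the worst case, for every amount of memory.

Consider randomized, time-homogeneous learners with $M\ge N$ states. Suppose each wrong grammar fails on an example with probability at least $\varepsilon$, where $\varepsilon\le 1/2$. For the worst language family, target and distribution, the best expected convergence time is
$$\Theta\!\left(\frac1\varepsilon\left(\frac{N}{\log(2M/N)}+\log N\right)\right).$$
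In this worst-case sense: (1) NB's three random-walk variants are optimal among all memoryless learners, up to an absolute constant; (2) $b$ extra bits of memory gain a factor $\Theta(1+b)$, until the batch rate is reached; and (3) the factor $\log M$ lost by earlier memory–sample lower bounds can be replaced by $\log(2M/N)$. The hard distribution depends on the learner. We obtain it as a fixed point, using tools from discrepancy theory.

## 1 Introduction: How Fast Can a Memoryless Learner Be?

Gibson and Wexler [2] study a learner whose only memory is its current setting of $n$ binary parameters. Their Triggering Learning Algorithm (TLA) changes one parameter at a time (the *single value constraint*), and only if the new grammar parses the current sentence (*greediness*).

NB showed that such learners are Markov chains and computed their convergence times. Three of their findings concern us. First, dropping either constraint improved the TLA in their example. Second, an unfavorable input distribution can make convergence arbitrarily slow. Third, a batch learner, which remembers everything, has simple bounds of its own.

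These findings concern particular algorithms. A better memoryless learner might inspect every grammar that parses the current sentence, and use its choice of hypothesis to encode what it has seen. We show that in the worst case all such devices together gain only a constant factor over the random walk. We also determine the whole trade-off between memoryless and batch learning.

### 1.1 The finite-state formulation

Let $L_1,\dots,L_N$ be the languages of the $N$ grammars. As in Hellman and Cover [3], a *learner with $M$ states* works as follows.

- [Initialize] Draw a state from a fixed distribution.
- [Update] In state $i$, on sentence $x$, move to state $j$ with probability $A_x(i,j)$.
- [Conjecture] Announce the grammar attached to the current state.

The stochastic matrices $A_x$ are arbitrary, but they do not change with time. A *memoryless* learner has one state per grammar. The *convergence time* $\tau$ is the least number of examples after which the conjecture equals the target forever.

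Examples are drawn independently from a distribution $P$. By NB's second finding, $P$ must be restricted if any bound is to hold. Call $P$ *$\varepsilon$-separated for the target $t$* if
$$P(L_t)=1\qquad\text{and}\qquad P(L_h)\le 1-\varepsilon\quad\text{for all }h\ne t .$$

The *parse set* of a sentence is the set of grammars that generate it. In the *full family*, the sentences are the subsets $x$ of $[N]=\{1,\dots,N\}$, and $L_h=\{x:h\in x\}$. We take $A_\emptyset$ to be the identity. A learner for the full family can be run on any family through parse sets, so the full family is the hardest one. For it, define
$$T^*(N,M,\varepsilon)=\inf_{\text{learners with at most }M\text{ states}}\ \ \sup_{t,\ P\ \varepsilon\text{-separated for }t}\ \mathbb E\,\tau .$$
Logarithms are natural.

**Theorem 1.** *For all $M\ge N\ge2$ and $0<\varepsilon\le 1/2$,*
$$T^*(N,M,\varepsilon)=\Theta\!\left(\frac1\varepsilon\left(\frac{N}{\log(2M/N)}+\log N\right)\right),$$
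*with absolute implied constants.*

Later work on NB's model analyzes specific learners; see [4] and Komarova and Rivin [5]. The strongest bounds we know for arbitrary learners come from communication complexity and information theory. Two equally likely sentences whose parse sets meet only in $t$ form an instance of set intersection. The disjointness bound [6] therefore gives $\Omega(N/\log M)$ at $\varepsilon=1/2$. The closest result is Shamir's bound of the same order for finding one biased coordinate among $N$ [7]. Raz [8] proves bounds of the form $2^{cn}$ for parities.

For a memoryless learner these results give at most order $2^n/n$, while the random walk takes order $2^n$. The arguments behind $N/\log M$ allow the update rule to vary with time, and a learner with a free clock can test about $\log M$ grammars at once. Theorem 1 shows that without a clock only $\log(2M/N)$ of that capacity is available. The survey [9] reports knowing no nontrivial problem whose sample–memory curve for time-homogeneous machines is completely determined. Theorem 1 gives such a curve up to a constant factor in the number of examples.

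The proof borrows several ideas. Berg, Ordentlich and Shayevitz [10] use linear algebra to tailor a distribution to a given finite-state machine. The improvement from $\log M$ to $\log(2M/N)$ is the phenomenon found in discrepancy theory by Spencer [11]. The hubs in Lemma 1 are a device from distance oracles [12].

## 2 Derivation of the Hard Distributions

In Section 3 we attach to each state a point of $[0,1]^N$. Its $t$-th coordinate measures how well the learner would do from that state if $t$ were the target. The squared length of the point then counts, roughly, the targets within reach. In this section we build distributions under which one example can add little to that count.

Norms are Euclidean, and $w_Z$ denotes the restriction of $w$ to the coordinates in $Z$. We use two published theorems.

**Partial coloring** (Lovett and Meka [13]). *Let $w_1,\dots,w_k\in\mathbb R^m$, and let $\lambda_j\ge0$ satisfy $\sum_j e^{-\lambda_j^2/16}\le m/16$. For each $\chi\in[-1,1]^m$ there is $\chi'\in[-1,1]^m$, with at least $m/2$ coordinates equal to $\pm1$, such that $|\langle\chi'-\chi,w_j\rangle|\le\lambda_j\|w_j\|$ for all $j$.*

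They obtain coordinates arbitrarily close to $\pm1$. The form above follows by compactness.

**Paving** (Marcus, Spielman and Srivastava [14, Corollary 1.5]). *Let $r$ be a positive integer. If finitely many vectors satisfy $\sum_j f_jf_j^{*}=I$ and $\|f_j\|^2\le\beta$, then their indices can be split into $r$ classes $S$, each with $\|\sum_{j\in S}f_jf_j^{*}\|\le(r^{-1/2}+\beta^{1/2})^2$ in operator norm.*

### 2.1 One round

A set of $KN$ points has up to $K^2N^2$ differences, so treating each difference separately would cost a term $\log N$. The following lemma avoids that cost.

**Lemma 1.** *There is an absolute constant $p>0$, and for each $\eta\in(0,1)$ a constant $C$, with the following property. Let $K\ge1$, and let $V\subset[0,1]^N$ have at most $KN$ points. Then there are a set $G\subset[N]$ with $|G|\ge(1-\eta)N$, and a finitely valued random vector $\chi\in[-1,1]^N$ with $\mathbb E\chi=0$, such that:*

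*(a) for every outcome and all $u,v\in V$,*
$$|\langle\chi,u-v\rangle|\le C\sqrt{\log 2K}\,\|u-v\|;$$

*(b) for every outcome and all $u,v\in V$,*
$$\sum_t|\chi_t|(u_t-v_t)^2\le\tfrac12\|u-v\|^2+C\log 2K;$$

*(c) $\Pr[\chi_h=-1,\ \chi_t=0]\ge p$ whenever $h\in G$ and $t\ne h$.*

**Proof.** Put
$$r=400,\qquad \delta=\frac{\eta}{515r^2},\qquad \ell=\lceil (K/\delta)^2\rceil,\qquad \Lambda=\log\frac{rK\ell}{\delta}.$$
Then $\Lambda=O_\eta(\log 2K)$.

*Step 1: hubs.* Let the *neighbors* of $u\in V$ be the $\ell$ points of $V$ nearest to $u$, including $u$, with ties broken arbitrarily. If $|V|\le\ell$, take all of $V$. Let $W$ consist of the vectors $u-v$ with $v$ a neighbor of $u$. Then $0\in W$ and
$$r|W|e^{-\Lambda}\le\delta N. \tag{1}$$

If $|V|>\ell$, declare each point a *hub* independently with probability $\delta/K$. Then also declare $u$ a hub if none of its neighbors was chosen. For a given $u$ this happens with probability at most $e^{-K/\delta}\le\delta/K$. So some outcome has at most $2\delta N$ hubs, and every point has a hub among its neighbors. If $|V|\le\ell$, use no hubs.

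For all $u,v\in V$ we can now write
$$u-v=w-w'+f, \tag{2}$$
where $w,w'\in W$ have norm at most $\|u-v\|$, and $f$ lies in the span of the hubs. In particular $\|f\|\le3\|u-v\|$.

This is immediate if one of $u,v$ is a neighbor of the other. Otherwise, take hubs $u',v'$ among their respective neighbors, and put $w=u-u'$, $w'=v-v'$, $f=u'-v'$. Since $v$ is not a neighbor of $u$, we have $\|w\|\le\|u-v\|$. The same argument applies to $w'$.

*Step 2: cells.* Color the coordinates independently and uniformly with $r$ colors. The entries of $w\in W$ lie in $[-1,1]$, so for each color class $Z$,
$$\mathbb E\,e^{\|w_Z\|^2}=\prod_t\Big(1+\frac{e^{w_t^2}-1}{r}\Big)\le e^{2\|w\|^2/r}.$$
Call $w$ *exceptional* if $\|w_Z\|^2>2\|w\|^2/r+\Lambda$ for some class $Z$. By Markov's inequality and (1), we can fix a coloring with at most $\delta N$ exceptional vectors.

Let $E$ be the span of the hubs and the exceptional vectors, so $\dim E\le3\delta N$. Let $f_t$ be the orthogonal projection of the $t$-th unit vector onto $E$. Then $\sum_t f_tf_t^*$ is the identity on $E$, and $\sum_t\|f_t\|^2=\dim E$.

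*Discard* the coordinates with $\|f_t\|^2>1/r$. There are at most $3r\delta N$ of them. Replace each of their vectors by $r$ copies of $f_t/\sqrt r$, and apply the paving theorem with $\beta=1/r$. This splits the undiscarded coordinates into $r$ classes $S$ such that
$$\|f_S\|^2=\sum_{t\in S}\langle f,f_t\rangle^2\le\frac4r\|f\|^2\qquad(f\in E).$$

Intersect these classes with the color classes to get $r^2$ *cells*, some possibly empty. Each cell $Z$ satisfies $\|f_Z\|\le\|f\|/10$ for $f\in E$, and $\|w_Z\|\le\|w\|/10+\sqrt\Lambda$ for $w\in W$. By (2), $\|(u-v)_Z\|\le\frac12\|u-v\|+2\sqrt\Lambda$. Hence
$$\|(u-v)_Z\|^2\le\tfrac12\|u-v\|^2+8\Lambda\qquad(u,v\in V). \tag{3}$$

*Step 3: signs.* For each subset $J$ of a cell we construct $\chi^J\in[-1,1]^N$ supported on $J$. Start from $0$, and call a coordinate in $J$ *free* if its value is not $\pm1$.

While the number $m$ of free coordinates exceeds $64\delta N$, apply partial coloring on those coordinates. Use threshold $0$ for the restrictions of a basis of $E$, and threshold $4\sqrt\Lambda$ for the restrictions of the vectors in $W$. The hypothesis holds because
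$$3\delta N+|W|e^{-\Lambda}\le4\delta N\le m/16 .$$

Each application at least halves $m$, so there are at most $\log_2(1/\delta)$ applications. The resulting $\chi^J$ is orthogonal to $E$, has at most $64\delta N$ free coordinates, and satisfies
$$|\langle\chi^J,w\rangle|\le4\log_2(1/\delta)\sqrt\Lambda\,\|w\|\qquad(w\in W). \tag{4}$$

*Step 4: randomization.* Choose a uniform cell, a uniform subset $J$ of it, and a uniform sign. Put $\chi=\pm\chi^J$. Then $\mathbb E\chi=0$. Statement (a) follows from (2), (4) and orthogonality to $E$. Statement (b) follows from (3).

For an undiscarded $h$, let $q_h$ be the probability that $h$ belongs to $J$ and remains free, given that its cell is chosen. Then $\sum_hq_h\le64r^2\delta N$. Let $G$ consist of the undiscarded $h$ with $q_h\le1/8$. It omits at most $(3r+512r^2)\delta N\le\eta N$ coordinates.

Finally, let $h\in G$ and $t\ne h$. Given that the cell of $h$ is chosen, the event $\{h\in J,\ t\notin J\}$ has probability at least $1/4$. Thus (c) holds with $p=r^{-2}(\frac14-\frac18)\frac12$. ∎

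### 2.2 From signs to sentences

For $a,\eta\in(0,1)$, let $\mathcal P(a,\eta)$ be the set of tuples $\omega=(\nu,P_1,\dots,P_N,y)$ such that:

- $\nu,P_1,\dots,P_N$ are probability distributions on the subsets of $[N]$;
- $y\in[0,1]^N$ and $\sum_hy_h\le\eta N$;
- $P_t(L_t)=1$, and $P_t(L_h)\le a+y_h$ for $h\ne t$.

This is a compact convex polytope. Call $\omega$ *$B$-balanced on $V$* if, for every sentence $x$ and all $u,v\in V$,
$$2\sum_tP_t(x)\,u_t(v_t-u_t)\le\nu(x)\big(\|v\|^2-\|u\|^2+B\big). \tag{5}$$
For fixed $V$ and $B$, these conditions are linear in $\omega$.

**Lemma 2.** *For all $a,\eta\in(0,1)$ there is $C$ such that, for every $K\ge1$ and every $V\subset[0,1]^N$ with at most $KN$ points, some $\omega\in\mathcal P(a,\eta)$ is $(C\log 2K)$-balanced on $V$.*

**Proof.** Choose $R$ with $(1-p)^R\le a$, and put $\eta'=\eta/(R2^R)$. We construct random vectors $z^0,\dots,z^R\in[0,2^R]^N$, starting from $z^0=(1,\dots,1)$.

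Given the first $k$ rounds, apply Lemma 1, with parameters $\eta'$ and $2K$, to the points
$$\big(2^{-R}z^k_tu_t^2\big)_{t\in[N]}\qquad\text{and}\qquad\big(2^{-R}\sqrt{z^k_t}\,u_t\big)_{t\in[N]}\qquad(u\in V).$$
This gives a set $G_k$ and a random vector $\chi^k$. Draw $\chi^k$ and put $z^{k+1}_t=z^k_t(1+\chi^k_t)$. Write $z=z^R$. Each $\chi^k$ has conditional mean zero, so $\mathbb Ez_t=1$.

Fix $u,v\in V$ and put $d=v-u$. Apply (a) to the points of the first kind, using $|v_t^2-u_t^2|\le2|d_t|$, and apply (b) to those of the second kind. For a constant $C_1=C_1(a,\eta)$, we obtain
$$\sum_t(z^{k+1}_t-z^k_t)(v_t^2-u_t^2)\le C_1\sqrt{\log 2K}\,\|d\|,$$
$$\sum_tz^{k+1}_td_t^2\ge\tfrac12\sum_tz^k_td_t^2-C_1\log 2K .$$
Since $2u_td_t=v_t^2-u_t^2-d_t^2$, iteration gives
$$2\sum_tz_tu_td_t\le\|v\|^2-\|u\|^2+RC_1\sqrt{\log 2K}\,\|d\|-2^{-R}\|d\|^2+RC_1\log 2K .$$
Maximizing the last three terms over $\|d\|$ shows that, for every outcome,
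$$2\sum_tz_tu_t(v_t-u_t)\le\|v\|^2-\|u\|^2+C\log 2K. \tag{6}$$

Let $X=\{t:z_t>0\}$, and define
$$\nu(x)=\Pr[X=x],\qquad P_t(x)=\mathbb E\big[z_t\mathbf 1\{X=x\}\big].$$
Each $P_t$ is a probability distribution on $L_t$. Integrating (6) over $\{X=x\}$ gives (5).

It remains to bound the overlaps. Let $h\ne t$. If $h\in G_k$, then (c) gives, conditionally on the earlier rounds,
$$\mathbb E\big[(1+\chi^k_t)\mathbf 1\{\chi^k_h>-1\}\big]\le1-p .$$
The set $G_k$ is determined by the earlier rounds, so induction yields
$$\mathbb E\big[z_t\mathbf 1\{z_h>0,\ h\in G_0\cap\dots\cap G_{R-1}\}\big]\le(1-p)^R\le a .$$
Therefore $P_t(L_h)\le a+y_h$, where
$$y_h=\min\big(1,\ 2^R\Pr[h\notin G_k\text{ for some }k]\big).$$
Finally, $\sum_hy_h\le2^RR\eta'N=\eta N$. ∎

## 3 Convergence Times for Arbitrary Markov Learners

### 3.1 The lower bound

The points to be balanced describe the learner's performance, which itself depends on the input distributions. We resolve this circularity with Kakutani's theorem [15]: *a correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point if its values are nonempty and convex and its graph is closed.*

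**Theorem 2.** *For each $\alpha\in(0,1/2]$ there is $c>0$ such that the following holds. Let $N\ge4e^2/\alpha^3$, $K\ge1$ and $0<\varepsilon\le1-\alpha$. Take any learner for the full family with at most $KN$ states. For all but at most $\alpha N$ targets, there is an $\varepsilon$-separated distribution under which*
$$\Pr\Big[\tau\le\frac{cN}{\varepsilon\log 2K}\Big]\le\alpha .$$

**Proof.** Put $a=\alpha/3$, $\eta=a\alpha/2$ and $\theta=\varepsilon/(1-\alpha)$. Let $B=C\log 2K$ be given by Lemma 2, and set
$$T=\frac{\alpha^3N}{2e^2\theta B},\qquad\gamma=\frac{T}{T+1}.$$
Thus $T=cN/(\varepsilon\log 2K)$, with $c$ depending only on $\alpha$.

*The input distributions.* For $\omega\in\mathcal P(a,\eta)$, define $\widetilde P_t$ as follows.

- With probability $1-\theta$, output the sentence $[N]$.
- Otherwise draw $x$ from $P_t$. Delete each $h$ from $x$ independently with probability $\min\{1,\max\{0,y_h/a-1\}\}$, and output the result.

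Thus $h$ is never deleted if $y_h\le a$, and always deleted if $y_h\ge2a$. The deletion rule does not depend on $t$.

Let $\widetilde A_x$ be the learner's transition matrix averaged over the deletions from $x$. Define the stochastic matrices
$$Q_t=(1-\theta)A_{[N]}+\theta\sum_xP_t(x)\widetilde A_x,\qquad Q_0=(1-\theta)A_{[N]}+\theta\sum_x\nu(x)\widetilde A_x .$$
Here $Q_t$ is the learner's Markov chain under $\widetilde P_t$.

Let $s_t$ be the indicator of the states that conjecture $t$, and put
$$g_t=(1-\gamma)\sum_{k\ge0}\gamma^kQ_t^k\,s_t .$$
Then $0\le g_t\le1$, the function $g_t$ is continuous in $\omega$, and
$$Q_tg_t-g_t=(g_t-s_t)/T. \tag{7}$$
For each state $i$, write $g(i)=(g_1(i),\dots,g_N(i))$. Let $V_\omega$ be the set of these points. It has at most $KN$ elements.

*The fixed point.* Map $\omega$ to the set of all $\omega'\in\mathcal P(a,\eta)$ that are $B$-balanced on $V_\omega$. The values are nonempty by Lemma 2, and convex because (5) is linear. The graph is closed because each $g(i)$ is continuous in $\omega$. By Kakutani's theorem, some $\omega$ is $B$-balanced on its own set $V_\omega$. Fix this $\omega$.

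*A maximum principle.* Put $\Psi(i)=\|g(i)\|^2$ and fix a state $i$. Apply (5) with $u=g(i)$ and $v=g(j)$, multiply by $\theta\widetilde A_x(i,j)$, and sum over $x$ and $j$. Add the elementary inequalities $2\langle u,v-u\rangle\le\|v\|^2-\|u\|^2$ with weights $(1-\theta)A_{[N]}(i,j)$. The result is
$$2\sum_tg_t(i)\,(Q_tg_t-g_t)(i)\le(Q_0\Psi)(i)-\Psi(i)+\theta B .$$

State $i$ conjectures only one grammar, so by (7) the left side is at least $2(\Psi(i)-1)/T$. At a state that maximizes $\Psi$, the right side is at most $\theta B$. Consequently, at every state $i$,
$$\sum_tg_t(i)^2\le1+\frac{\theta BT}{2}\le\frac{\alpha^3N}{2e^2}. \tag{8}$$

*The slow targets.* Let $\bar g_t$ be the mean of $g_t$ under the initial distribution. By convexity, (8) also bounds $\sum_t\bar g_t^{\,2}$. So at most $\alpha N/2$ targets have $\bar g_t\ge\alpha/e$. Also, at most $\eta N/a=\alpha N/2$ targets have $y_t>a$. Let $t$ belong to neither group.

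Since $t$ is never deleted, $\widetilde P_t(L_t)=1$. Each $h\ne t$ is either always deleted or satisfies $P_t(L_h)\le3a=\alpha$. In both cases $h$ fails with probability at least $\theta(1-\alpha)=\varepsilon$. Hence $\widetilde P_t$ is $\varepsilon$-separated for $t$.

The conjecture is correct from time $\tau$ onward, so
$$\alpha/e>\bar g_t\ge\mathbb E\,\gamma^\tau\ge\gamma^T\Pr[\tau\le T]\ge e^{-1}\Pr[\tau\le T]. \tag{9}$$
This proves the theorem. ∎

**Remark.** Every wrong grammar has error at least $\varepsilon$ under these distributions. The bound therefore survives if, in PAC style, we accept any grammar of the family whose error is below $\varepsilon$.

### 3.2 Distributional assumptions

Theorem 2 chooses the distribution after the learner's matrices are fixed. It makes no claim about a learner designed for distributions known in advance.

NB usually assume a uniform distribution on the target language. Their algorithms use a sentence only through its parse set, so they are defined for all families at once. Uniformity does not protect algorithms of this kind.

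**Corollary 1.** *Let $N$ exceed a suitable absolute constant, and let $K\ge1$ and $0<\varepsilon\le1/2$. Suppose a learner with at most $KN$ states uses only parse sets. Then there is a family of $N$ finite languages, with $|L_t\cap L_h|\le(1-\varepsilon)|L_t|$ for all $t\ne h$, in which some target has*
$$\mathbb E\tau=\Omega\big(N/(\varepsilon\log 2K)\big)$$
*under the uniform distribution.*

**Proof.** Run the preceding proof with $\alpha=1/4$ and separation $3\varepsilon/2$, and take a slow target $t$. By continuity, we can perturb $\widetilde P_t$ to a rational distribution that is $\varepsilon$-separated and still has $\bar g_t<\alpha/e$.

For each $x$, create sentences with parse set $x$, in number proportional to its probability. These sentences make up $L_t$. Enlarge every other language with enough private sentences to meet the remaining overlap conditions. Now (9) applies to the uniform distribution on $L_t$. ∎

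## 4 From Memoryless to Batch Learning: Upper and Lower Bounds

The term $\log N$ in Theorem 1 is the standard cost of batch learning. We include its short proof.

**Theorem 3.** *Let $N\ge2$ and $0<\varepsilon\le1/2$. Every learner for the full family, even one with unlimited memory, has $\mathbb E\tau\ge(\log N)/(4\varepsilon)$ for some target and some $\varepsilon$-separated distribution.*

**Proof.** Choose the target uniformly. Omit each wrong grammar from each sentence independently with probability $\varepsilon$. The posterior is uniform on the grammars that have parsed every example. So while any wrong grammar survives, the conjecture is wrong with conditional probability at least $1/2$.

Hence the average of $\mathbb E\tau$ is at least half the expected maximum of $N-1$ independent geometric variables with parameter $\varepsilon$. Each of these dominates an exponential variable of rate $2\varepsilon$. Their expected maximum is therefore at least $(\log N)/(2\varepsilon)$. ∎

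For the upper bound, the learner should test about $b$ grammars at once using $O(b)$ extra bits. Storing their names is too expensive, and testing fixed blocks wastes time on the last survivor of each block. We instead keep a moving list and limit the sum of its ages.

**Theorem 4.** *For every integer $b\ge4$ there is a deterministic learner with at most $e^{2b}N$ states such that, for every family, target and $\varepsilon$-separated distribution,*
$$\mathbb E\tau\le\frac1\varepsilon\Big(\frac{4N}{b}+4+\log 2b\Big).$$

**Proof.** A state consists of a pointer $q\in\mathbb Z/N\mathbb Z$ and a set $S$ of positive integers, called *ages*. Age $s$ stands for grammar $q-s$. The *weight* of $S$ is the sum of its ages, and it may not exceed $b^2$. The number of such sets is at most
$$e^{b}\prod_{j\ge1}(1+e^{-j/b})\le e^{2b}.$$

An *advance* replaces $(q,S)$ by $(q+1,\{1\}\cup(S+1))$. It keeps the listed grammars and appends the next one in cyclic order. Since ages are distinct, $|S|<\sqrt2\,b$. So an advance adds weight $|S|+1\le2b$. The learner proceeds as follows.

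- [Initialize] Start with $q=0$ and $S=\emptyset$. Advance as often as the weight limit allows.
- [Update] Delete the entries whose grammars fail on the example. Then advance as often as the limit allows.
- [Conjecture] Announce the oldest entry.

Before each example, the weight exceeds $b^2-2b\ge b^2/2$.

Let $\sigma$ be the number of examples until the target is first listed. Each of the first $\sigma$ examples deletes weight at least $\varepsilon b^2/2$ in conditional expectation. Fewer than $N$ advances precede example $\sigma$, so these examples delete total weight at most $b^2+2bN$. The same bound holds if $\sigma=\infty$. Therefore
$$\mathbb E\sigma\le(2+4N/b)/\varepsilon .$$

Once listed, the target is never deleted. At most $2b$ wrong entries are older, and each is deleted with probability at least $\varepsilon$ per example. The expected time until all are gone is at most
$$\sum_{k\ge0}\min\{1,\,2b(1-\varepsilon)^k\}\le(2+\log 2b)/\varepsilon .$$
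From then on the oldest entry is the target. ∎

**Proof of Theorem 1.** Put $K=M/N$. The lower bound follows from Theorem 2 with $\alpha=1/2$, together with Theorem 3. Theorem 3 alone covers the finitely many $N$ excluded by Theorem 2.

For the upper bound, suppose first that $N\ge4$ and $\log K\ge8$. Apply Theorem 4 with $b=\min\{N,\lfloor\frac12\log K\rfloor\}$. In the remaining cases $N$ or $K$ is bounded, and we use the random walk that moves to a uniformly chosen other grammar after each error. It reaches the target with probability at least $\varepsilon/(N-1)$ per example, so $\mathbb E\tau\le(N-1)/\varepsilon$. ∎

## 5 Variants of the Learning Model

We return to NB's algorithms, with $N=2^n$ and an $\varepsilon$-separated distribution.

**Neither constraint.** As just shown, $\mathbb E\tau\le(N-1)/\varepsilon$.

**Greediness only.** After an error, the learner proposes a uniformly chosen other grammar and accepts it if it parses the sentence. The target is always accepted, so the same bound holds.

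**Single value constraint only.** The successive hypotheses form a simple random walk on the $n$-cube. The expected number of moves from Hamming distance $d$ to distance $d-1$ is
$$\sum_{j\ge d}\binom nj\Big/\binom{n-1}{d-1}\le N\Big/\binom{n-1}{d-1}.$$
These bounds sum to at most $3N$. Each move takes at most $1/\varepsilon$ examples on average, so $\mathbb E\tau\le3N/\varepsilon$.

**Both constraints.** For $n\ge2$ there is no finite worst-case bound. If only the target parses the examples, a learner at distance two or more can never move.

Combining the first three bounds with Theorem 1 at $M=N$ gives the following.

**Corollary 2.** *Let $0<\varepsilon\le1/2$. In the worst case over families, targets and $\varepsilon$-separated distributions, each of NB's three random-walk variants has expected convergence time $\Theta(2^n/\varepsilon)$. No time-homogeneous memoryless learner improves on this by more than an absolute constant factor.*

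## 6 Conclusion, Open Questions, and Future Directions

As a general guarantee, NB's random walk cannot be improved beyond a constant factor. A larger gain requires extra memory, a clock, or further assumptions about the family or the distribution. Theorem 1 measures the value of the first of these.

Three questions remain. First, our lower-bound constant is extremely small, so the theorem has no numerical force for systems of three or ten parameters. What is the true constant? Second, the constant in Theorem 2 deteriorates as $\varepsilon$ approaches $1$. What is the optimal rate for nearly disjoint languages? Third, we used the freedom to present any parse set. Which linguistically motivated families have enough parse sets to support the balanced distributions of Lemma 2?
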